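# Satisfying Many Convex Constraints in √d Passes: How, and Why Not Far Fewer

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning rules ask for one vector in $\mathbb R^d$ that satisfies a convex constraint for each of $m$ training examples. When the constraints are given by oracles and high accuracy is required, known methods make about $d$ passes over the training set. Interior point methods need only about $\sqrt d$ passes when the constraints are linear. We show that linearity is not needed. If the feasible set contains a ball of radius $r$, our algorithm finds a feasible vector with $\tilde O(m\sqrt d\log(1/r))$ separation calls, plus a term polynomial in $d$, $\log(1/r)$ and $\log m$. Hence the maximum of $m$ nonsmooth convex losses can be minimized to accuracy $\epsilon$ in $\tilde O(\sqrt d\log^2(1/\epsilon))$ passes. We also prove a lower bound of $\tilde\Omega(\min\{d^{1/3}\log^{2/3}(1/r),\,d\})$ passes, which is tight when $r$ is exponentially small.

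## 1 Introduction

Consider $m$ training examples and a model whose parameter vector $w$ lies in the Euclidean unit ball $\mathbb B\subset\mathbb R^d$. Example $i$ contributes a convex, 1-Lipschitz loss $\ell_i(w)$. One oracle call returns the value and a subgradient of one loss at one point. A learner that must do well on every example has to solve, to some accuracy $\epsilon$,

$$\min_{w\in\mathbb B}\ L_{\max}(w):=\max_{i\in[m]}\ell_i(w).\tag{1}$$

Fixing a target value turns this into a feasibility problem for closed convex sets $K_1,\dots,K_m$:

$$\text{find }\ w\in K:=\mathbb B\cap K_1\cap\dots\cap K_m .\tag{2}$$

Here a call $(i,w)$ either confirms that $w\in K_i$ or returns a halfspace that contains $K_i$ and excludes $w$. We are promised that $K$ contains a ball of radius $r$, whose center is unknown.

We study the regime in which $m$ is much larger than $d$ and the cost may depend only logarithmically on $1/\epsilon$ or $1/r$. The quantity of interest is then the coefficient of $m$, that is, the number of passes over the data. Cutting-plane methods make $O(d\log(d/r))$ passes, and the method of Clarkson (1995) makes $O(d\log m)$. For linear constraints, Lee and Sidford (2014) reduce the factor $d$ to $\sqrt d$. To our knowledge, it has been open whether any exponent below 1 is possible for general convex constraints. There are three difficulties:

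1. A pass may find just one violated constraint, which removes a constant fraction of the remaining volume. A volume argument then needs $d$ passes to gain one bit of accuracy.
2. An interior point method knows how much room each constraint leaves around the iterate. A separation oracle queried at a feasible point says nothing about this.
3. Reweighting the examples quickly produces a list of vectors such that each constraint holds for most of the list. This suffices for a majority vote. In general it yields a single feasible vector only if the fraction of exceptions is below $1/(d+1)$.

We resolve the question, and we show that some polynomial dependence on $d$ is unavoidable. Write $\Lambda=\lceil\log_2(2d/r)\rceil$, and let $\tilde O$ and $\tilde\Omega$ hide powers of $\log(2md\Lambda)$.

1. We solve (2) in $\tilde O(\sqrt d\,\Lambda)$ passes, for arbitrary convex sets. Each pass tests a single random point. The bound carries over to (1), with one more logarithm, and to the streaming model.
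2. We prove that $\tilde\Omega(\min\{d^{1/3}\Lambda^{2/3},d\})$ passes are necessary once $r$ is below an inverse polynomial in $d$. For exponentially small $r$, this determines the complexity of (2) up to factors of $\log m$.

Thus, at inverse polynomial accuracy, the optimal exponent of $d$ lies between $1/3$ and $1/2$. We do not determine its exact value. We also make no attempt to optimize the additive polynomial term, which is large. Section 2 presents the algorithm and Section 3 the lower bound. Both theorems are proved in the appendix.

## 2 How

The algorithm is a repeated game. The $p$ player keeps weights on the examples. The $w$ player keeps a convex body $A\supseteq K$, which is the intersection of $\mathbb B$ with the constraints sampled so far. Throughout, $g$ denotes a standard Gaussian vector.

In round $t$, the $w$ player receives a few constraints drawn according to the weights. It answers with a vector $z_t$ and an invertible matrix $B_t$. We call the distribution of $z_t+B_tg$ a *probe*. One point is drawn from the probe and tested against all $m$ constraints, and the $p$ player doubles the weight of each violated one.

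**Definition 1 (Good rounds).** Round $t$ is *good* for example $i$ if $\Pr_g[z_t+B_tg\in K_i]\ge0.85$. Otherwise it is *bad* for $i$.

The doubling ensures that every example has only $O(\log m)$ bad rounds. A good round supplies the missing information about room. Indeed, let $s(w)=\beta-\langle a,w\rangle$ be nonnegative on $K_i$. A standard normal variable is at most 1 with probability less than $0.85$, so in a good round

$$s(z_t)\ge\|B_t^\top a\|.\tag{3}$$

We will average the centers $z_t$ so that the slack (3) from good rounds pays for the violations in bad rounds. For this, the probes must be wide and their centers must move slowly. The following quantity governs both requirements.

**Definition 2 (Width).** For a compact set $A$ and an invertible matrix $B$, let
$$\omega(A,B)=\mathbb E\max_{w\in A}\langle g,B^{-1}w\rangle .$$

The width is monotone in $A$ and invariant under translations of $A$. It depends on $B$ only through $BB^\top$, and $\omega(A,cB)=\omega(A,B)/c$ for $c>0$.

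**Example 1.** The ball of radius $\sqrt d$, the cube $[-1,1]^d$ and the regular simplex of inradius 1 all have $\omega(A,I)=\tilde O(d)$. Each also contains most of a Gaussian whose covariance is $I$ up to a logarithmic factor.

The rounds are grouped into epochs. Each epoch has a reference matrix $R$ with $\omega(A,R)\le d$. Let $\mu_{A,g}$ be the distribution on $A$ with density proportional to $\exp\langle g,R^{-1}w\rangle$. The $w$ player centers its probe at an estimate of

$$z(A)=\mathbb E_g\,\mathbb E_{w\sim\mu_{A,g}}[w].\tag{4}$$

The random tilt makes this point stable. As $A$ shrinks, $z(A)$ travels an amortized distance of $\tilde O(d)$ per epoch in the norm $\|R^{-1}\cdot\|$.

Here is why $\sqrt d$ appears. In an epoch of $W$ rounds, a typical step has length about $d/W$. A bad round is only a few steps away from a good one, so it lowers the slack of the epoch's average by about $(d/W^2)\|R^\top a\|$. If $R$ summarizes the probes of the previous epoch, then that epoch contributes slack of about $\|R^\top a\|$. Thus $W\approx\sqrt d$ is enough.

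To build a probe, and to summarize an epoch, we need to average matrices without increasing the width.

**Lemma 1.** From invertible matrices $B_1,\dots,B_k$ one can compute invertible matrices $B=\mathrm{Arith}(B_1,\dots,B_k)$ and $H=\mathrm{Harm}(B_1,\dots,B_k)$ such that:

- (a) $B=\frac1k\sum_jB_jO_j$ for some orthogonal matrices $O_j$.
- (b) $1/\|H^\top a\|\ge\frac1k\sum_j1/\|B_j^\top a\|$ for every $a\ne0$.
- (c) For every compact $A$, both $\omega(A,B)$ and $\omega(A,H)$ are at most $\max_j\omega(A,B_j)$.

The resulting algorithm, Averaged Probes, is listed in Section 2.3. It has the following guarantee.

**Theorem 1.** There is a universal constant $c$ such that the following holds. Suppose that $K$ contains a ball of radius $r$. Then, with probability at least $0.9$, Averaged Probes returns a point of $K$. It plays at most
$$T=O\big(\sqrt d\,\Lambda\log^c(2md\Lambda)\big)$$
rounds and makes at most $mT+\mathrm{poly}(d,\Lambda,\log m)$ oracle calls.

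Lemma 1 and Theorem 1 are proved in Appendix A. We first draw some consequences.

### 2.1 Convex Losses

Let $\mathrm{OPT}$ be the value of (1), attained at $w^*$, and let $\epsilon\in(0,1)$. For a level $v$, put $K_i=\{w\in\mathbb B:\ell_i(w)\le v\}$. One subgradient call implements one separation call. If $v\ge\mathrm{OPT}+\epsilon/2$, then $K$ contains the ball of radius $r=\epsilon/4$ around $(1-\epsilon/4)w^*$.

We bisect on $v$, starting from the interval $[L_{\max}(0)-1,\,L_{\max}(0)]$. At each level we run the algorithm $O(\log\Lambda)$ times, aborting any run that exceeds its budget, and we check each output with one pass. A verified output lowers the upper end of the interval to $v$. Otherwise we raise the lower end to $v$. With probability at least $0.9$, the lower end stays below $\mathrm{OPT}+\epsilon/2$. We stop when the interval has length at most $\epsilon/2$, and obtain:

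**Corollary 1.** With probability at least $0.9$, a vector $w\in\mathbb B$ with $L_{\max}(w)\le\mathrm{OPT}+\epsilon$ can be found using
$$\tilde O\big(m\sqrt d\log^2(2/\epsilon)\big)+\mathrm{poly}\big(d,\log(2/\epsilon),\log m\big)$$
calls to individual losses.

### 2.2 Halfspaces and Streams

A single constraint may describe an infinite family of inputs.

**Example 2.** Suppose that example $i$ consists of a label $y_i\in\{\pm1\}$ and an arbitrary set $U_i\subseteq\mathbb B$ of perturbed inputs. Suppose also that some unit vector classifies all of these inputs with margin $\gamma$. Let
$$K_i=\{w:\ y_i\langle w,x\rangle\ge\gamma/2\text{ for all }x\in U_i\}.$$
Then $K$ contains a ball of radius $\gamma/4$. An attack that finds an input of margin below $\gamma/2$, whenever one exists, is a separation oracle. Theorem 1 finds a single robustly consistent halfspace with $\tilde O(\sqrt d\log(2/\gamma))$ attacks per example, apart from the additive term.

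The weights need not be stored. The weight of a constraint is determined by the past test points that it rejects, so it can be recomputed whenever the constraint is read. Weighted reservoir sampling then draws all the constraints for a round in one pass.

**Corollary 2.** If the constraints arrive in a stream, then (2) can be solved with probability at least $0.9$ in $\tilde O(\sqrt d\,\Lambda)$ passes, while storing $\mathrm{poly}(d,\Lambda,\log m)$ constraints and real numbers.

### 2.3 Pseudo-code

Let $\alpha\ge1$ be the universal constant of Lemma 4 below, and let $c_0$ be a sufficiently large universal constant. The parameters are

$$\lambda=\lceil c_0\log(2md\Lambda)\rceil,\qquad\kappa=20\lambda^\alpha,\qquad\Gamma=5\kappa\lambda^3,\qquad M=4\lambda\sqrt d,$$
$$n=\lceil4\Gamma M\rceil,\qquad T=2\lambda\Lambda\big(n+\lceil2\sqrt d\rceil\big),$$
$$n_1=100Td^2,\qquad n_2=\lambda Tn_1d^2,\qquad n_0=\lambda Tn_1d\Lambda .$$

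The body $A$ is stored as a list of at most $Tn_0$ indices.

```
Averaged Probes
Input: separation oracles for K_1,...,K_m; radius r
Initialization: A = unit ball,  R = 5λI,  q = (1,...,1)
For epoch k = 1,...,Λ:
    Until n blocks have been kept in this epoch:
        Play a block of 2λ rounds
        Keep it if ‖R^(-1)(z_t − z_t')‖ ≤ M for all its rounds t, t'
    u_k = average of z_t over the rounds kept in this epoch
    R   = Γ · Harm(B_t : t kept in this epoch)
Output: (Σ_k 2^k u_k) / (Σ_k 2^k)
(Give up if more than T rounds are needed.)
```

```
Round t
Train:
    p = q / ‖q‖_1
    Draw J uniformly from {0,...,n_0 − 1}, and J indices i.i.d. from p
    Intersect A with the corresponding sets; call the result A_t
Build the probe:
    For j = 1,...,n_1:
        Draw a Gaussian g_j, then n_2 points from μ_{A_t, g_j}
        c_j = their mean;  S_j = square root of their covariance
    z_t = average of the c_j;  B_t = Arith(S_1,...,S_{n_1}) / κ
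Pass:
    Draw a Gaussian g and set w_t = z_t + B_t g
    For every i with w_t ∉ K_i, double q_i
```

### 2.4 Related Work

Cutting-plane methods (Vaidya, 1996; Lee et al., 2015) use $O(d\log(d/r))$ separation calls for $K$, each of which may cost a full pass. Montasser et al. (2020) take this approach to robust halfspaces. Assadi et al. (2019) adapt Clarkson's algorithm to streams, using $O(dk)$ passes and space proportional to $m^{1/k}$.

For (1), Carmon et al. (2021) and Asi et al. (2021) obtain $\tilde O(m\epsilon^{-2/3}+\epsilon^{-2})$ calls, which is optimal in high dimension. Carmon et al. (2024) obtain $\tilde O(m\epsilon^{-1/3}+\epsilon^{-2})$ for smooth losses. For nonsmooth losses, the best previous coefficient of $m$ that we know of is therefore $\min\{\epsilon^{-2/3},d\}$, up to logarithms. Corollary 1 improves it polynomially whenever $\epsilon=d^{-a}$ for a constant $a>3/4$.

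The universal barrier (Nesterov and Nemirovskii, 1994) and simulated annealing (Kalai and Vempala, 2006) take about $\sqrt d$ steps on any convex body. Their known oracle implementations spend polynomially many membership tests for all of $K$ on each step, so they do not save passes.

Our proof uses several existing ideas. Playing multiplicative weights on the examples against a learner with a mistake bound is the reduction of Shalev-Shwartz and Wexler (2016); see also Clarkson et al. (2012). That reduction returns an ensemble, at a cost polynomial in $1/\epsilon$. The doubling rule is from Clarkson (1995). Discarding rounds with large violations, and charging them to a potential, is the width reduction technique of Christiano et al. (2011). The point (4) is a softened Steiner point, and our bound on its movement adapts the argument of Bubeck et al. (2020). Finally, the existence of wide probes rests on two geometric theorems, due to Milman (2015) and to Bizeul and Klartag (2025).

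## 3 Why Not Fewer

Each example has only logarithmically many bad rounds, so one might hope that polylogarithmically many passes suffice. In this section we show that they do not, if the output must be a single vector.

### 3.1 A Chain of Hidden Constraints

We hide $k$ informative losses among $m-k$ copies of a known loss. Each informative loss looks like the known one until its predecessor has been found. The learner must therefore search the training set $k$ times.

This design is due to Carmon et al. (2021), and it accounts for the factor $d^{1/3}$ below. We additionally let each link of the chain amplify errors slightly. This hides the link in fewer dimensions and produces the dependence on $\epsilon$.

**Theorem 2.** There is a universal constant $c>0$ such that the following holds. Let $m\ge2d$, let $\epsilon\le1/(36d^3)$, and suppose that
$$k=\left\lfloor c\min\left\{\frac d{\log m},\ \left(\frac{d\log^2(1/\epsilon)}{\log m}\right)^{1/3}\right\}\right\rfloor\ge1 .$$
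For every randomized algorithm that makes at most $mk/40$ calls, there is an instance of (1) with $\mathrm{OPT}=0$ on which it achieves $L_{\max}\le\epsilon$ with probability at most $0.3$.

The proof is in Appendix B. The bound also applies to (2) with $r=\epsilon/2$, by taking $K_i=\{w\in\mathbb B:\ell_i(w)\le\epsilon\}$.

### 3.2 Exponentially High Accuracy

Let $r\le e^{-d}/(72d^3)$. Theorem 2 then gives $\Omega(md/\log m)$ calls. If $k=0$, the same bound follows by hiding one of the two constraints $\pm w_1\ge1/2$ among trivial ones.

For a matching upper bound, stop our algorithm after $(d+1)\lambda+1$ rounds and output a centerpoint $w$ of the $z_t$. Every closed halfspace containing $w$ contains more than $\lambda$ of these points. If $w\notin K_i$, then some such halfspace is disjoint from $K_i$, so example $i$ has more than $\lambda$ bad rounds. Lemma 10 below rules this out with probability at least $0.96$.

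**Corollary 3.** Suppose that $r\le e^{-d}/(72d^3)$ and that $m$ exceeds a suitable fixed polynomial in $d\Lambda$. Then the randomized oracle complexity of (2) is $\Omega(md/\log m)$ and $O(md\log m)$.

## A Proof of Theorem 1

### A.1 Background

We write $C$ for universal constants that do not depend on $c_0$. A distribution $\mu$ has mean $c_\mu$ and covariance $\Sigma_\mu$, and it is *isotropic* if these are $0$ and $I$. If a convex body $Q$ has the origin in its interior, its gauge is $\|w\|_Q=\inf\{t>0:w\in tQ\}$.

**Gaussian vectors.** We use three standard facts.

- (G1) If $F$ is $\beta$-Lipschitz, then $\mathrm{Var}\,F(g)\le\beta^2$ and $\Pr[F(g)>\mathbb EF(g)+\beta t]\le e^{-t^2/2}$ for $t\ge0$.
- (G2) If $F$ is convex and $UU^\top\preceq VV^\top$, then $\mathbb EF(Ug)\le\mathbb EF(Vg)$.
- (G3) If $F$ is smooth with bounded gradient, then $\mathbb E[gF(g)]=\mathbb E\nabla F(g)$.

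**Log-concave distributions.** Marginals of log-concave distributions are log-concave.

**Lemma 2 (see Lovász and Vempala, 2007, Section 5).** A real log-concave variable $X$ with mean 0 and variance 1 has density at most 1. It also satisfies $\Pr[X\ge0]\ge1/e$ and $\mathbb EX^4\le C$.

In particular, the support of an isotropic log-concave distribution contains the ball of radius $1/e$ around the origin.

The next lemma is Milman's bound on the mean width of the $L_p$-centroid body, for $p=d$.

**Lemma 3 (Milman, 2015).** If $X$ is isotropic and log-concave in $\mathbb R^d$, then
$$\mathbb E_g\big(\mathbb E_X|\langle g,X\rangle|^d\big)^{1/d}\le Cd\log^2(2d).$$

The complementary estimate is known as the $M$-bound in isotropic position.

**Lemma 4 (Bizeul and Klartag, 2025).** There is a universal $\alpha\ge1$ with the following property. Let $Q\subset\mathbb R^N$ be a convex body, not necessarily symmetric, whose uniform distribution is isotropic. Then $\mathbb E\|g\|_Q\le\alpha\log^\alpha(2N)$.

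**Sampling.** Ellipsoidal rounding followed by a random walk gives the following.

**Lemma 5 (Grötschel et al., 1988; Lovász and Vempala, 2007).** Let $A\subseteq\mathbb B$ be a convex body that is given by a separation oracle and contains a ball of radius $r$. Let $f$ be affine, with $\max_Af-\min_Af\le d$. One can sample from the density proportional to $e^f$ on $A$, up to total variation distance $\delta$, with $\mathrm{poly}(d,\log(1/r),1/\delta)$ calls.

### A.2 Proof

All the parameters are polynomial in $d$, $\Lambda$ and $\lambda$. For large $c_0$ we therefore have

$$Tn_1e^{-\lambda^2/2}\le10^{-3}\qquad\text{and}\qquad2d\Lambda e^{-\lambda^2/4}\le1.\tag{5}$$

We analyze the algorithm with exact samples from $\mu_{A,g}$, and account for the sampler at the end.

#### A.2.1 Averaging matrices

**Proof of Lemma 1.** We combine two matrices with weights $1-\beta$ and $\beta$. The lemma then follows by induction, taking $\beta=1/j$ when the $j$th matrix is added.

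Write the singular value decomposition $B_1^{-1}B_2=UDV^\top$, and put $S=B_1U$. Then $B_2V=SD$. For $v\in\mathbb R^d$ define
$$\psi(v)=\mathbb E\max_{w\in A}\sum_lv_lg_l(S^{-1}w)_l .$$
This function is convex and is even in each coordinate. Hence it is nondecreasing in each coordinate on the positive orthant, where $\psi(v)=\omega(A,S\,\mathrm{diag}(v)^{-1})$.

Let $v_l=(1-\beta)+\beta/D_{ll}$, and set
$$H=S\,\mathrm{diag}(v)^{-1},\qquad B=S\big((1-\beta)I+\beta D\big)=(1-\beta)B_1U+\beta B_2V .$$
This gives (a).

Convexity of $\psi$ gives $\omega(A,H)\le(1-\beta)\omega(A,B_1)+\beta\omega(A,B_2)$. Since $1/(1-\beta+\beta D_{ll})\le v_l$, monotonicity gives $\omega(A,B)\le\omega(A,H)$. This proves (c).

For (b), let $x=S^\top a$, so that $N_1:=\|B_1^\top a\|=\|x\|$ and $N_2:=\|B_2^\top a\|=\|Dx\|$. Put
$$Z=\frac{1-\beta}{N_1}+\frac\beta{N_2},\qquad\pi=\frac\beta{N_2Z}.$$
Then $v_l/Z=(1-\pi)N_1+\pi N_2/D_{ll}$. By convexity of $t\mapsto t^{-2}$,
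$$\frac{Z^2}{v_l^2}\le\frac{1-\pi}{N_1^2}+\frac{\pi D_{ll}^2}{N_2^2}.$$
Multiplying by $x_l^2$ and summing over $l$ yields $Z^2\|H^\top a\|^2\le1$, as required. ∎

#### A.2.2 The $w$ player

Call a pair $(A,R)$ *admissible* if $A$ is a convex body with $K\subseteq A\subseteq\mathbb B$ and $\omega(A,R)\le d/(5\lambda)$. The initial pair is admissible, and intersecting $A$ with any $K_i$ preserves admissibility.

Fix an admissible pair, write $\omega=\omega(A,R)$, and let
$$\mathrm{osc}(g)=\max_{w,w'\in A}\langle g,R^{-1}(w-w')\rangle .$$
This function has mean $2\omega$. Its Lipschitz constant is the diameter of $R^{-1}A$, which is at most $\sqrt{\pi/2}\cdot2\omega\le3\omega$. By (G1),

$$\mathrm{diam}(R^{-1}A)\le d,\qquad\mathbb E\,\mathrm{osc}^2\le d^2,\qquad\Pr[\mathrm{osc}>d]\le e^{-\lambda^2/2}.\tag{6}$$

A single potential bounds both the mistakes and the movement of the $w$ player. Define
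$$\varphi(A,g)=\log\int_Ae^{\langle g,R^{-1}w\rangle}dw,\qquad\Phi(A)=\mathbb E\varphi(A,g),\qquad\mathrm{err}(A,i)=\mathbb E\,\mu_{A,g}(A\setminus K_i).$$

**Lemma 6.** Let $(A,R)$ and $(A',R)$ be admissible, with $A'\subseteq A$. Then:

- (a) $0\le\Phi(A)-\Phi(A')\le\log\frac{\mathrm{vol}A}{\mathrm{vol}A'}+d\le2d\Lambda$.
- (b) $\mathrm{err}(A,i)\le\Phi(A)-\Phi(A\cap K_i)$.
- (c) $\|R^{-1}(z(A)-z(A'))\|\le\lambda\big(\Phi(A)-\Phi(A')\big)+1$.

**Proof.** Let $\Delta(g)=\varphi(A,g)-\varphi(A',g)=-\log\mu_{A,g}(A')$. Then
$$0\le\Delta(g)\le\log\frac{\mathrm{vol}A}{\mathrm{vol}A'}+\mathrm{osc}(g).$$
The ratio of volumes is at most $r^{-d}$. Together with (6), this proves (a) and shows that $(\mathbb E\Delta^2)^{1/2}\le2d\Lambda$. Part (b) follows from $x\le-\log(1-x)$.

The gradient of $\varphi(A,\cdot)$ at $g$ is $R^{-1}$ times the mean of $\mu_{A,g}$. By (G3) and Cauchy–Schwarz, every unit vector $\theta$ satisfies
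$$\langle\theta,R^{-1}(z(A)-z(A'))\rangle=\mathbb E[\langle\theta,g\rangle\Delta]\le\lambda\,\mathbb E\Delta+\big(\mathbb E(\langle\theta,g\rangle-\lambda)_+^2\big)^{1/2}(\mathbb E\Delta^2)^{1/2}.$$
The last term is at most $e^{-\lambda^2/4}\cdot2d\Lambda\le1$, by (5). ∎

Next we show that each tilt supplies a wide Gaussian. We need the following stability property.

**Lemma 7.** There is a universal $\tau\in(0,1/4)$ such that any two log-concave distributions $\mu,\nu$ with densities, at total variation distance at most $\tau$, satisfy
$$\|\Sigma_\mu^{-1/2}(c_\nu-c_\mu)\|\le1/20\qquad\text{and}\qquad\Sigma_\nu\succeq\Sigma_\mu/2 .$$

**Proof.** It suffices to treat one-dimensional marginals $X$ and $Y$, where $X$ has mean 0 and variance 1. Let $\sigma^2=\mathrm{Var}\,Y$.

Chebyshev's inequality for $X$ gives $\Pr[|Y|\le2]\ge1/2$. The density of $Y$ is at most $1/\sigma$, so $\sigma\le8$. Chebyshev's inequality for $Y$ then gives $|\mathbb EY|\le2+2\sigma$. By Lemma 2, both fourth moments are at most $C$.

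Couple the variables so that $\Pr[X\ne Y]\le\tau$. By Cauchy–Schwarz, their first two moments differ by at most $C\sqrt\tau$. A small enough $\tau$ gives the claim. ∎

Call a pair $(c,S)$ *accurate* for $\mu$ if
$$\|\Sigma_\mu^{-1/2}(c-c_\mu)\|\le1/20\qquad\text{and}\qquad\Sigma_\mu/2\preceq SS^\top\preceq2\Sigma_\mu .$$
An isotropic log-concave vector has $\mathbb E\|X\|^4\le Cd^2$, by Lemma 2. By Chebyshev's inequality, the empirical pair computed from $n_2$ samples is therefore accurate except with probability $Cd^2/n_2$.

**Lemma 8.** Let $\mu$ have density proportional to $e^f$ on a convex body $A$, where $f$ is affine and $0\le f\le d$ on $A$. Let $(c,S)$ be accurate for $\mu$. Then:

- (a) $\omega(A,S)\le\lambda^2d$.
- (b) Every convex body $Q\subseteq A$ with $\mu(Q)\ge1-\tau/2$ satisfies $\Pr[c+Sg/\kappa\notin Q]\le e^{-\lambda^2/2}$.

**Proof.** Both claims are invariant under affine changes of coordinates.

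(a) Assume that $\mu$ is isotropic, and let $X\sim\mu$. Fix a unit vector $\theta$, and let $h=\max_{w\in A}\langle\theta,w\rangle$ be attained at $w_0$. By Lemma 2, the set $A\cap\{\langle\theta,\cdot\rangle\ge0\}$ has mass at least $1/e$. The map $w\mapsto(w+w_0)/2$ sends this set into $A\cap\{\langle\theta,\cdot\rangle\ge h/2\}$. It multiplies volumes by $2^{-d}$ and the density by at least $e^{-d}$. Therefore
$$\mathbb E|\langle\theta,X\rangle|^d\ge(h/2)^d\,2^{-d}e^{-d-1},$$
and so $h\le4e^2(\mathbb E|\langle\theta,X\rangle|^d)^{1/d}$. Lemma 3 gives $\omega(A,I)\le Cd\log^2(2d)$. Finally, (G2) gives $\omega(A,S)\le\sqrt2\,\omega(A,I)\le\lambda^2d$.

(b) Let $N=\lceil d^2/\tau\rceil$, and let $\nu$ have density proportional to $(1+f/N)^N$ on $Q$. On $A$ we have
$$e^{f-\tau/2}\le(1+f/N)^N\le e^f .$$
Thus $\nu\ge e^{-\tau/2}\mu$ on $Q$, and the total variation distance between $\mu$ and $\nu$ is at most $\tau$.

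Change coordinates so that $\nu$ is isotropic. Lemma 7 and accuracy give $\|c\|\le\sqrt2/10$ and $SS^\top\preceq4I$. Since $Q$ contains the centered ball of radius $1/e$, its gauge is $e$-Lipschitz. In particular, $\|c\|_Q\le1/2$.

The distribution $\nu$ is the marginal of the uniform distribution on the convex body
$$\tilde Q=\{(w,v)\in Q\times\mathbb R^N:\ \|v\|\le1+f(w)/N\}.$$
By symmetry in $v$, rescaling $v$ makes this uniform distribution isotropic. Projection onto the first $d$ coordinates maps $\tilde Q$ onto $Q$ and does not increase the gauge. Lemma 4 therefore gives
$$\mathbb E\|g\|_Q\le\alpha\log^\alpha(2(d+N))\le\lambda^\alpha .$$

The function $g\mapsto\|Sg\|_Q$ is $2e$-Lipschitz, and by (G2) its mean is at most $2\lambda^\alpha$. By (G1), it is at most $2\lambda^\alpha+2e\lambda\le\kappa/2$, except with probability $e^{-\lambda^2/2}$. When this bound holds, $\|c+Sg/\kappa\|_Q\le1$. ∎

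Call round $t$ *sound* if
$$\omega(A_t,B_t)\le\kappa\lambda^2d\qquad\text{and}\qquad\|R^{-1}(z_t-z(A_t))\|\le1 .$$

**Lemma 9.** Condition on any history after which round $t$ starts from an admissible pair. Then the round is sound except with probability $1/(50T)$. Moreover,
$$\sum_ip_i\Pr[w_t\notin K_i]\le1/T .$$

**Proof.** Imagine continuing the training step for all $n_0$ indices. By Lemma 6(a,b), the errors on the successive indices sum to at most $2d\Lambda$. Each index is independent of the body on which its error is measured, and $J$ is uniform. Hence

$$\mathbb E\sum_ip_i\,\mathrm{err}(A_t,i)\le2d\Lambda/n_0.\tag{7}$$

Let $\mathcal E$ be the event that some $g_j$ has $\mathrm{osc}(g_j)>d$ on $A_t$, or that some $(c_j,S_j)$ is not accurate for $\mu_{A_t,g_j}$. By (5) and (6),
$$\Pr[\mathcal E]\le n_1\big(e^{-\lambda^2/2}+Cd^2/n_2\big)\le\frac1{100T}.$$
Outside $\mathcal E$, Lemmas 8(a) and 1(c) give the bound on the width.

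Given $A_t$, the $c_j$ are independent points of $A_t$ with mean $z(A_t)$. By (6) and Chebyshev's inequality, the bound on $z_t$ fails with probability at most $d^2/n_1=1/(100T)$. This proves the first claim.

By Lemma 1(a), the test point is
$$w_t=\frac1{n_1}\sum_j\big(c_j+S_jO_jg/\kappa\big).$$
Given the probe, each $O_jg$ is standard Gaussian. Suppose that $\mathcal E$ does not occur and that $\mu_{A_t,g_j}(A_t\setminus K_i)\le\tau/2$ for every $j$. Apply Lemma 8(b) with $Q=A_t\cap K_i$. Except with probability $n_1e^{-\lambda^2/2}$, all the summands lie in $K_i$, and then so does $w_t$. Markov's inequality and (7) now give
$$\sum_ip_i\Pr[w_t\notin K_i]\le\frac1{100T}+n_1e^{-\lambda^2/2}+\frac{2n_1}\tau\cdot\frac{2d\Lambda}{n_0}\le\frac1T .\qquad∎$$

If the rounds of an epoch are sound, then Lemma 1(c) shows that the updated reference matrix satisfies
$$\omega(A,R)\le\kappa\lambda^2d/\Gamma=d/(5\lambda).$$
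So admissibility persists as long as the rounds are sound.

#### A.2.3 The $p$ player

**Lemma 10.** With probability at least $0.96$, all the rounds played are sound and every example has at most $\lambda$ bad rounds.

**Proof.** Stop the process after the first unsound round, if there is one. At most $T$ rounds are played, so by Lemma 9 this happens with probability at most $0.02$.

By Lemma 9 again, each round multiplies the expectation of $\sum_iq_i$ by at most $1+1/T$. By Markov's inequality, with probability at least $0.99$ the final weights satisfy $q_i\le100em$ for all $i$.

Let $b_i$ count the rounds so far that are bad for $i$. In such a round, given the probe, $q_i$ doubles with probability at least $0.15$. Hence $0.925^{-b_i}/q_i$ is a supermartingale with initial value 1. With probability at least $0.99$, its final value is at most $100m$ for all $i$.

When both bounds hold, $0.925^{-b_i}\le10^4em^2$, and so $b_i\le\lambda$. ∎

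#### A.2.4 From the probes to a single vector

Assume the event of Lemma 10.

**Termination.** A discarded block contains rounds $t<t'$ with $\|R^{-1}(z_t-z_{t'})\|>4\lambda\sqrt d$. Soundness and Lemma 6(c) give
$$4\lambda\sqrt d<\lambda\big(\Phi(A_t)-\Phi(A_{t'})\big)+3 .$$
So the potential of the current epoch drops by more than $\sqrt d$ during that block.

Apply Lemma 6(a) to each epoch and sum. The logarithms of the volume ratios telescope, so the total drop is at most $d\log(1/r)+d\Lambda\le2d\Lambda$. At most $2\sqrt d\,\Lambda$ blocks are therefore discarded. The algorithm needs $n\Lambda$ kept blocks, so it finishes within $T$ rounds.

**Feasibility.** The output lies in $\mathbb B$ because every $z_t$ does. Fix an example $i$ and an affine function $s(w)=\beta-\langle a,w\rangle$, with $a\ne0$, that is nonnegative on $K_i$. It suffices to show that $s$ is nonnegative at the output.

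Let $R_k$ be the reference matrix of epoch $k$, and let $R_{\Lambda+1}$ be the result of the last update. Put $\rho_k=\|R_k^\top a\|$.

Epoch $k$ keeps $W=2\lambda n$ rounds. Let $G$ be the set of those that are good for $i$, so that $|G|\ge W/2$. Recall that $R_{k+1}=\Gamma H$, where $H$ is the output of $\mathrm{Harm}$. By (3), Cauchy–Schwarz and Lemma 1(b),
$$\sum_{t\in G}s(z_t)\ge\sum_{t\in G}\|B_t^\top a\|\ge\frac{|G|^2}{\sum_{t\in G}1/\|B_t^\top a\|}\ge\frac W4\|H^\top a\|=\frac{W\rho_{k+1}}{4\Gamma}.$$

Now let $t$ be a kept round that is bad for $i$. Its block has $2\lambda$ rounds, so it contains a good round $t'$. Since the block was kept,
$$s(z_t)\ge s(z_{t'})-\rho_k\|R_k^{-1}(z_t-z_{t'})\|\ge-M\rho_k .$$
There are at most $\lambda$ such rounds, and $n\ge4\Gamma M$. Therefore
$$s(u_k)\ge\frac{\rho_{k+1}}{4\Gamma}-\frac{M\rho_k}{2n}\ge\frac1{4\Gamma}\Big(\rho_{k+1}-\frac{\rho_k}2\Big).$$
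With the weights $2^k$, these bounds telescope:

$$\sum_{k=1}^\Lambda2^ks(u_k)\ge\frac{2^\Lambda\rho_{\Lambda+1}-\rho_1}{4\Gamma}.\tag{8}$$

The final pair is admissible, and its body contains a ball of radius $r$. Hence
$$\frac d{5\lambda}\ge r\,\mathbb E\|R_{\Lambda+1}^{-\top}g\|\ge\frac r2\|R_{\Lambda+1}^{-1}\|_{\mathrm{op}}\ge\frac{r\|a\|}{2\rho_{\Lambda+1}}.$$
Since $\rho_1=5\lambda\|a\|$, this gives $\rho_{\Lambda+1}\ge\rho_1r/(2d)\ge2^{-\Lambda}\rho_1$. So the right-hand side of (8) is nonnegative, and the output lies in $K$.

**Oracle calls.** The passes use at most $mT$ calls. The algorithm also draws at most $Tn_1n_2$ samples, which we generate by Lemma 5 with $\delta=1/(200Tn_1n_2)$. We abort if the sampler exceeds its budget.

By (5) and (6), except with probability $10^{-3}$, every tilt drawn from an admissible pair meets the hypothesis of that lemma. Coupling the approximate samples with exact ones therefore adds at most $0.01$ to the failure probability. A separation call for $A$ costs at most $Tn_0$ calls, so all the sampling costs $\mathrm{poly}(d,\Lambda,\log m)$ calls. This completes the proof of Theorem 1. ∎

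## B Proof of Theorem 2

**The instance.** For small $c$ we have $k\le d\le m/2$. Put
$$b=\lfloor d/k\rfloor,\qquad\eta=\min\Big\{1,\frac{\log(1/\epsilon)}{2k}\Big\}.$$
Since $b\ge d/(2k)$, the definition of $k$ gives, for small $c$,

$$b\eta^2\ge\min\Big\{\frac1{2c},\frac1{8c^3}\Big\}\log m\ge1280\log m.\tag{9}$$

Let $w^1,\dots,w^k$ be disjoint blocks of $b$ coordinates of $w$. Draw $v_1,\dots,v_k$ independently and uniformly from $\{\pm1/\sqrt b\}^b$. Define
$$y_j(w)=\sqrt k\,\langle v_j,w^j\rangle,\qquad\chi(w)=\max_j\big(\sqrt k\,\|w^j\|-1\big)_+,$$
$$h_1=1-y_1,\qquad h_j=(1-y_j)-(1+\eta)(1-y_{j-1})\quad(2\le j\le k).$$

Draw a uniformly random injection $\pi:[k]\to[m]$. Let $\ell_{\pi(j)}=\max\{\chi,h_j\}/(3\sqrt k)$, and let all the other losses equal the *decoy* $\chi/(3\sqrt k)$. Whenever $h_j(w)<\chi(w)$, the oracle answers for $\ell_{\pi(j)}$ exactly as it does for the decoy.

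These losses are convex, nonnegative and 1-Lipschitz. They all vanish at the unit vector with blocks $w^j=v_j/\sqrt k$, so $\mathrm{OPT}=0$.

**Alignment.** Say that $w$ is *aligned* with $v_j$ if $|\langle v_j,w^j\rangle|>(\eta/8)\|w^j\|$. By Hoeffding's inequality and (9), a point that is independent of $v_j$ is aligned with it with probability at most $2e^{-b\eta^2/128}\le2m^{-10}$. We need two observations.

First, let $j\ge2$, and suppose that $w$ is aligned with neither $v_{j-1}$ nor $v_j$. Then
$$h_j(w)=-\eta-y_j(w)+(1+\eta)y_{j-1}(w)\le-\eta+\frac{3\eta}8\big(1+\chi(w)\big)<\chi(w).$$
So the oracle for $\ell_{\pi(j)}$ gives the decoy's answer at $w$.

Second, suppose that $L_{\max}(w)\le\epsilon$. Then $\chi(w)$ and all the $h_j(w)$ are at most $3\sqrt k\,\epsilon$. Unrolling the chain gives
$$1-y_k(w)\le3k^{3/2}\epsilon\,e^{\eta k}\le3d^{3/2}\sqrt\epsilon\le\frac12 .$$
Since also $\sqrt k\,\|w^k\|\le2$, the point $w$ is aligned with $v_k$.

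**A delayed oracle.** We may fix the random bits of the algorithm. Consider an oracle that maintains a level $J$, initially 0. A call to index $\pi(J+1)$ increases $J$ by one. After this update, calls to $\pi(1),\dots,\pi(J)$ are answered truthfully, and all other calls receive the decoy's answer.

Run the algorithm against this oracle. Given the history, the vectors $v_j$ with $j>J$ remain independent and uniform. Let $\mathcal F$ be the event that some query, or the output, is aligned with a vector whose index exceeds the level at the time the point is chosen. There are at most $mk$ such points, so
$$\Pr[\mathcal F]\le mk\cdot k\cdot2m^{-10}\le0.1 .$$
Outside $\mathcal F$, the first observation shows that the true oracle produces the same transcript. The second shows that the algorithm can then succeed only if it reaches level $k$.

**Counting calls.** When level $J<k$ begins, $\pi(J+1)$ is uniform over $m-J\ge m/2$ indices, because it has not affected any earlier answer. So the level ends within $m/20$ calls with probability at most $1/10$. Call such a level *fast*.

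To reach level $k$ within $mk/40$ calls, at least $k/2$ levels must be fast. By Markov's inequality, this has probability at most $0.2$. The algorithm therefore succeeds on the random instance with probability at most $0.3$, and by averaging the same holds for some fixed instance. ∎
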